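# A Short Proof of Strict Properness of the Logarithmic Score for Interval-Censored Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Yanagisawa and Akiyama established strict properness of the logarithmic score for interval-censored data in four theorems with four separate proofs. The most general one treats partly interval-censored data under the constant-sum assumption. We give one short proof for all four. As in their work, the event time is absolutely continuous with interval support, and the monitoring times are discrete. We write the constant-sum assumption with a term for exact observations. This form covers the model used in their proof, and we show that it is necessary for properness. Our proof integrates the assumption twice and applies $\log x\le x-1$. It also shows that an optimal forecast equals the true distribution function at the endpoints of every observable interval. A third integration proves their calibration identity under the same assumption, an extension they left open.

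## 1. Introduction

When a patient or a machine is inspected only from time to time, an event time $Y$ is often known only to lie in an interval $(L,R]$. A forecast of its distribution is commonly scored by the negative logarithm of the predicted probability of that interval, or of the predicted density when $Y$ is seen exactly. For this score to be a sound training loss, it should be strictly proper (Gneiting & Raftery, 2007): the truth should minimize its expectation, and every minimizer should agree with the truth wherever the data permit.

Whether this holds depends on the censoring mechanism. Yanagisawa and Akiyama, cited below as YA, consider Case-$K$ and partly interval-censored data under independent monitoring (their Theorems 4.6 and 4.7) and under the weaker constant-sum assumption (their Theorems 4.8 and 4.9). To handle exact observations, they pass to the unobserved monitoring interval containing $Y$. They construct a forecast distribution over these intervals and a conditional density within each one, and then split the excess score into two levels of Kullback–Leibler (KL) divergences.

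We show that these constructions can be dropped. The constant-sum assumption says that a certain function of time equals one. Integrating it against the forecast $\hat F$ shows that the observed likelihood ratio has mean at most one, which gives properness. If $\hat F$ is optimal, integrating it against $(\hat F-F)^2$, where $F$ is the truth, gives a sum of squares equal to zero. This gives strictness.

In summary, under the standing assumptions of Section 2, this paper provides:

1. One proof of the four properness theorems, with a stronger conclusion under the constant-sum assumption (Theorem 4.2; the whole proof is Appendix B.1).
2. A proof that no weaker assumption gives properness (Proposition 4.4).
3. The calibration identity of YA under the constant-sum assumption (Theorem 5.1).

## 2. Interval-Censored Data

We condition on a covariate value $X=x$ throughout and suppress it from the notation.

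### 2.1. Case-$K$ and Partly Interval-Censored Data

The event time takes values in $D_Y=(a,b]$, where $-\infty\le a<b\le\infty$. A random schedule $M$ of finitely many monitoring times cuts $D_Y$ into *cells* $(M_i,M_{i+1}]$. A random binary vector $E$ marks each cell as *exact* ($E_i=1$) or *censored* ($E_i=0$).

- If $Y$ falls in a censored cell, we observe the endpoints $L<R$ of that cell.
- If $Y$ falls in an exact cell, we observe $L=R=Y$.

Such data are *partly interval-censored* (PIC). *Case-$K$* data are the special case with $K$ monitoring times and no exact cells.

### 2.2. Supports and Forecasts

We keep the standing assumptions of YA. The cumulative distribution function (CDF) $F$ of $Y$ is absolutely continuous, with density $f=F'$. Its support is all of $D_Y$, so $F(l)<F(r)$ whenever $a\le l<r\le b$. The monitoring times take countably many values. Put

$$J=\{(l,r): l<r,\ \Pr(L=l,R=r)>0\},\qquad J_y=\{(l,r)\in J: l<y\le r\},$$

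and let $D_{LR}$ be the set of endpoints of the pairs in $J$.

A *forecast* is the CDF $\hat F$ of any probability measure on $D_Y$. We write $\hat f$ for its derivative, which exists almost everywhere and is the density of its absolutely continuous part. Thus $\hat f\,dy\le d\hat F$ as measures.

## 3. Assumptions on the Censoring Mechanism

### 3.1. Independent Monitoring

**Assumption 3.1 (Independent Monitoring).** $Y$ is independent of $(M,E)$.

### 3.2. The Constant-Sum Assumption

For $(l,r)\in J$ and $y\in D_Y$, define

$$k(l,r)=\frac{\Pr(L=l,R=r)}{F(r)-F(l)}>0,\qquad e(y)=\Pr(L=R\mid Y=y).$$

Since $k(l,r)=\Pr(L=l,R=r\mid l\le Y\le r)$, the number $e(y)$ is the corresponding weight of the degenerate pair $(y,y)$.

**Assumption 3.2 (Constant-Sum).** For some Borel version $e:D_Y\to[0,1]$,

$$e(y)+\sum_{(l,r)\in J_y}k(l,r)=1\qquad\text{for all }y\in D_Y. \tag{1}$$

For this version, let $D_{\rm exact}=\{y:e(y)>0\}$. This is the set on which exact observations occur.

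### 3.3. Relationship to Earlier Formulations

For Case-$K$ data, (1) with $e\equiv0$ is Assumption 3.3 of YA. For right-censored data, it is the condition of Williams & Lagakos (1977). Independent monitoring implies (1), and $D_{\rm exact}$ is then the union of the exact cells (Appendix A.1).

For PIC data, the statement in YA needs interpretation. Its sum runs only over pairs of positive probability, so a literal reading leaves no probability for exact observations. Their proof instead imposes the sum on the latent cells and uses a particular law for $Y$ within an exact cell. Appendix A.2 checks that this model satisfies (1), and that $D_{\rm exact}$ is the union of its exact cells. Appendix A.3 shows that two looser readings would make the theorem false.

## 4. Strictly Proper Scoring Rules

### 4.1. Definitions

The interval-censored logarithmic score is

$$S(\hat F,(l,r))=\begin{cases}-\log\big(\hat F(r)-\hat F(l)\big)&\text{if }l<r,\\ -\log\hat f(l)&\text{if }l=r.\end{cases}$$

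The *excess score* of a forecast is

$$\Delta(\hat F)=\mathbb E\big[S(\hat F,(L,R))-S(F,(L,R))\big].$$

This is the difference of the two expected scores whenever the expected score of $F$ is finite, as is implicit when YA subtract them. Our proof does not need that finiteness.

**Definition 4.1 (following YA).** The score is *proper* if $\Delta(\hat F)\ge0$ for every forecast. A proper score is

- *strictly $Y$-proper on $D$* if $\Delta(\hat F)=0$ implies $\hat F=F$ on $D$;
- *strictly $LR$-proper on $J$* if $\Delta(\hat F)=0$ implies $\hat F(r)-\hat F(l)=F(r)-F(l)$ for all $(l,r)\in J$.

### 4.2. Main Result

**Theorem 4.2.** *In the setting of Section 2 and under Assumption 3.2, every forecast satisfies $\Delta(\hat F)\in[0,\infty]$. Moreover, $\Delta(\hat F)=0$ if and only if $\hat F=F$ on $D_{\rm exact}\cup D_{LR}$.*

**Corollary 4.3 (YA, Theorems 4.6–4.9).** *In the setting of Section 2, the following hold for both Case-$K$ and PIC data.*

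1. *Under Assumption 3.1, $S$ is strictly $Y$-proper on the union of the exact cells and the monitoring times that occur with positive probability.*
2. *Under Assumption 3.2, $S$ is strictly $Y$-proper on $D_{\rm exact}$ and strictly $LR$-proper on $J$.*

The hypothesis of Theorem 4.2 cannot be weakened.

**Proposition 4.4.** *In the setting of Section 2, if $\Delta(\hat F)\ge0$ for every absolutely continuous forecast, then Assumption 3.2 holds.*

The proofs are in Appendices B.1–B.3. Neither the theorem nor the corollary depends on the proposition.

**What Is Simplified.** The proof works directly with the observed pair $(L,R)$. It uses no latent cells, no conditional densities within cells, and no decomposition of a KL divergence. Exact observations contribute one extra term to one expectation. Independent monitoring needs no properness argument of its own, because Theorem 4.2 already reaches the stronger conclusion under the weaker assumption. The proof also includes the passage from increments of $\hat F$ to its values on $D_{\rm exact}$, which Appendix B.4 of YA states without argument.

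**Strict $Y$-Properness and Strict $LR$-Properness.** YA give an example in which the probabilities of the observable intervals do not determine $F$ at their endpoints. Theorem 4.2 shows that this cannot happen for Case-$K$ data under the constant-sum assumption. Their example is consistent with this. For $y\in(0,1]$, its only observable interval containing $y$ is $(0,2]$, and $k(0,2)=(1/3)/(1/2)=2/3$, so (1) fails.

## 5. Calibration Metric

For $0\le\alpha\le\beta\le1$, let

$$\pi(u,\alpha,\beta)=\begin{cases}0&\text{if }u<\alpha,\\ (u-\alpha)/(\beta-\alpha)&\text{if }\alpha\le u<\beta,\\ 1&\text{if }\beta\le u.\end{cases}$$

The metric IC-Cal of YA is $\int_0^1|\mathbb E\,\pi(u,\hat F(L),\hat F(R))-u|^p\,du$, with $p\ge1$. Their Theorem 5.3 shows that it vanishes at the truth under non-informative censoring, and their conclusion proposes an extension to the constant-sum assumption. Our method gives that extension.

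**Theorem 5.1.** *In the setting of Section 2 and under Assumption 3.2,*

$$\mathbb E\,\pi(u,F(L),F(R))=u\qquad\text{for all }u\in[0,1].$$

The proof is in Appendix B.4. If the hypotheses hold for almost every covariate value, averaging over $X$ gives the same identity with covariates.

## 6. Related Work

The constant-sum condition originates with Williams & Lagakos (1977). Kalbfleisch & MacKay (1979) and Overgaard & Hansen (2019) give equivalent conditions for right-censored data. Oller et al. (2004) extended it to interval censoring, where it justifies the likelihood underlying $S$. Oller et al. (2007) showed that the probabilities of observable intervals are identifiable within constant-sum models, and that $F$ is not identifiable outside them. Proposition 4.4 is a scoring-rule counterpart of these results. Its proof is the familiar likelihood perturbation that leads to self-consistency equations (cf. Turnbull, 1976).

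Bounding an expected log-likelihood ratio through the mean of the ratio is classical (Wald, 1949). When $e\equiv0$, our computation of that mean is the normalization in Appendix B.3 of YA, who relate their strategy to Oller et al. (2004). What we add is the treatment of exact observations within the same computation, and the sum-of-squares identity (6) that merges the four theorems into one.

Under independent censoring, Rindt et al. (2022) proved properness of the right-censored logarithmic score. Jonkers et al. (2026) recover it from a general construction that censors the forecast before scoring it. Related likelihood arguments appear in consistency proofs for interval-censored data with independent monitoring (Schick & Yu, 2000; van der Vaart & Wellner, 2000).

## 7. Conclusion

For an absolutely continuous event time with interval support and discrete monitoring times, the logarithmic score is proper exactly when (1) holds. In that case, its minimizers are the forecasts that agree with the truth on $D_{\rm exact}\cup D_{LR}$. Properness, strictness and the calibration identity each follow from one integration of (1).

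## References

Gneiting, T. and Raftery, A. E. Strictly proper scoring rules, prediction, and estimation. *Journal of the American Statistical Association*, 102:359–378, 2007.

Jonkers, J., Van Wallendael, G., Duchateau, L., and Van Hoecke, S. Proper scoring rules for right-censored survival data. arXiv:2606.06393, 2026.

Kalbfleisch, J. D. and MacKay, R. J. On constant-sum models for censored survival data. *Biometrika*, 66:87–90, 1979.

Oller, R., Gómez, G., and Calle, M. L. Interval censoring: model characterizations for the validity of the simplified likelihood. *Canadian Journal of Statistics*, 32:315–326, 2004.

Oller, R., Gómez, G., and Calle, M. L. Interval censoring: identifiability and the constant-sum property. *Biometrika*, 94:61–70, 2007.

Overgaard, M. and Hansen, S. N. On the assumption of independent right censoring. arXiv:1905.02508, 2019.

Rindt, D., Hu, R., Steinsaltz, D., and Sejdinovic, D. Survival regression with proper scoring rules and monotonic neural networks. In *AISTATS*, 2022.

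Schick, A. and Yu, Q. Consistency of the GMLE with mixed case interval-censored data. *Scandinavian Journal of Statistics*, 27:45–55, 2000.

Turnbull, B. W. The empirical distribution function with arbitrarily grouped, censored and truncated data. *Journal of the Royal Statistical Society, Series B*, 38:290–295, 1976.

van der Vaart, A. and Wellner, J. A. Preservation theorems for Glivenko–Cantelli and uniform Glivenko–Cantelli classes. In *High Dimensional Probability II*. Birkhäuser, 2000.

Wald, A. Note on the consistency of the maximum likelihood estimate. *Annals of Mathematical Statistics*, 20:595–601, 1949.

Williams, J. S. and Lagakos, S. W. Models for censored survival analysis: constant-sum and variable-sum models. *Biometrika*, 64:215–224, 1977.

Yanagisawa, H. and Akiyama, S. A strictly proper scoring rule and a calibration metric for interval-censored data analysis. (Cited as YA.)

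## A. Relationship between the Censoring Assumptions

This appendix compares hypotheses. The proof of Theorem 4.2 does not use it.

### A.1. Independent Monitoring

Under Assumption 3.1, $k(l,r)$ is the probability that $(l,r]$ is a censored cell of the schedule. We may take $e(y)$ to be the probability that $y$ lies in an exact cell. Each $y$ lies in exactly one cell, so (1) holds. The set $\{e>0\}$ is the union of the cells that occur as exact cells with positive probability.

### A.2. The Latent-Cell Model

Let $(\tilde L,\tilde R]$ be the cell containing $Y$. For each of its values of positive probability, put

$$\tilde k(l,r)=\frac{\Pr(\tilde L=l,\tilde R=r)}{F(r)-F(l)}.$$

Appendix B.4 of YA assumes that the weights $\tilde k$ of the cells containing any given $y$ sum to one. Its formula for the expected score treats each cell as always exact or always censored. Conditionally on an exact latent cell $(l,r]$, it gives $Y$ the density $f/(F(r)-F(l))$ on that cell.

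In this model, $k=\tilde k$ on censored cells. Exact observations have subdensity

$$f(y)\sum_{\text{exact }(l,r]\ni y}\tilde k(l,r),$$

so this last sum is a version of $e(y)$. The latent constant-sum condition is therefore (1), and $\{e>0\}$ is the union of the exact latent cells.

### A.3. Two Readings That Fail

In both examples, $Y$ is uniform on $(0,1]$.

*The latent sum alone does not give properness.* Let $p(y)=(1+\sin8\pi y)/2$. Given $Y=y$, use the two halves of $(0,1]$ as exact cells with probability $p(y)$. Otherwise use the four quarters as censored cells. The function $p$ averages $1/2$ on each quarter, so all six cells have $\tilde k=1/2$ and the latent sum is one. However, the left side of (1) equals $p(y)+1/2$ almost everywhere. By Proposition 4.4, the score is not proper.

*Exact cells in which $Y$ never falls cannot be counted in $D_{\rm exact}$.* Use the two halves as cells, and mark as exact only the half that does not contain $Y$. Then (1) holds with $e\equiv0$, and the possible exact cells cover $(0,1]$. Yet the score depends on the forecast only through $\hat F(1/2)$.

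## B. Proofs

### B.1. Proof of Theorem 4.2

*Proof.* Let $U$ be the distribution function of a finite signed measure on $D_Y$. Integrating (1) against $dU$ gives

$$\sum_{(l,r)\in J}k(l,r)\big(U(r)-U(l)\big)+\int e\,dU=U(b). \tag{2}$$

Fubini's theorem applies because the terms of (1) are nonnegative and sum to one.

**Properness.** Define the likelihood ratio

$$\Lambda=\frac{\hat F(R)-\hat F(L)}{F(R)-F(L)}\ \text{ if }L<R,\qquad \Lambda=\frac{\hat f(L)}{f(L)}\ \text{ if }L=R.$$

A pair $(l,r)\in J$ has probability $k(l,r)(F(r)-F(l))$, and exact observations have subdensity $ef$. Using $\hat f\,dy\le d\hat F$ and then (2) with $U=\hat F$, we get

$$\mathbb E\Lambda=\sum_{(l,r)\in J}k(l,r)\big(\hat F(r)-\hat F(l)\big)+\int_{\{f>0\}}e\hat f\,dy\ \le\ 1. \tag{3}$$

Since $-\log x\ge1-x$, with equality only at $x=1$,

$$\Delta(\hat F)=\mathbb E[-\log\Lambda]\ \ge\ 1-\mathbb E\Lambda\ \ge\ 0, \tag{4}$$

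and $\Delta(\hat F)=0$ if and only if $\Lambda=1$ almost surely.

**Strictness.** Suppose that $\Lambda=1$ almost surely, and put $H=\hat F-F$. Then $\hat f=f$ almost everywhere on $\{ef>0\}$. Also, (3) is an equality, so the measures $\mathbf 1_{\{f>0\}}e\hat f\,dy\le e\,d\hat F$ have the same mass and hence coincide. Thus $e\,d\hat F=e\,dF$. Together with $\Lambda=1$ on $J$, this says

$$e\,dH=0,\qquad H(l)=H(r)\ \text{ for all }(l,r)\in J. \tag{5}$$

Fix $t\in D_Y$ and apply (2) to $U(y)=H(\min(y,t))^2$, noting that $H(a)=0$. By the product rule, $dU=\mathbf 1_{\{y\le t\}}\big(H(y)+H(y-)\big)\,dH$. So (5) removes the integral in (2), as well as the term of every pair outside $J_t$. What remains is

$$\sum_{(l,r)\in J_t}k(l,r)\big(H(t)^2-H(l)^2\big)=H(t)^2.$$

By (1) at $y=t$, this is

$$e(t)H(t)^2+\sum_{(l,r)\in J_t}k(l,r)H(l)^2=0. \tag{6}$$

All terms are nonnegative, so all vanish. Hence $H=0$ on $D_{\rm exact}$. For $(l,r)\in J$, taking $t=r$ gives $H(l)=0$, and then (5) gives $H(r)=0$.

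**Converse.** Suppose that $\hat F=F$ on $D_{\rm exact}\cup D_{LR}$. Then $\hat f=f$ at each non-isolated point of $D_{\rm exact}$ where both derivatives exist, and so almost everywhere on that set. Therefore $\Lambda=1$ almost surely. ∎

### B.2. Proof of Corollary 4.3

*Proof.* Part 2 follows from Theorem 4.2, since agreement at $l$ and $r$ gives agreement of the increments.

For part 1, Appendix A.1 shows that Theorem 4.2 applies. An optimal forecast therefore agrees with $F$ on every exact cell of positive probability, and at its left endpoint by right-continuity. By independence, every censored cell of positive probability belongs to $J$, so the forecast agrees with $F$ at its endpoints too. ∎

### B.3. Proof of Proposition 4.4

*Proof.* Take any version of $e$, and put $c(y)=\sum_{(l,r)\in J_y}k(l,r)$ and $w=e+c$. Then

$$\int w\,dF=\Pr(L=R)+\Pr(L<R)=1.$$

For a Borel set $A$, let $h=\mathbf 1_A-\Pr(Y\in A)$. For $|s|<1$, the measure $(1+sh)\,dF$ defines an absolutely continuous forecast with likelihood ratio $1+sZ$. Here $Z=h(L)$ if $L=R$, and otherwise $Z$ is the $F$-average of $h$ over $(L,R]$.

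Since $|Z|\le1$, we may differentiate $-\mathbb E\log(1+sZ)$ under the expectation. By hypothesis, this function has a minimum at $s=0$. Hence

$$0=\mathbb EZ=\int hw\,dF=\int_A(w-1)\,dF.$$

As $A$ is arbitrary, $w=1$ holds $F$-almost everywhere.

Now fix any $y\in D_Y$. Any finitely many intervals in $J_y$ contain a common interval $(y',y]$. This interval has positive $F$-mass, so their weights sum to at most one. Thus $c\le1$ everywhere, and $1-c$ is a $[0,1]$-valued version of $e$ that satisfies (1). ∎

### B.4. Proof of Theorem 5.1

*Proof.* Let $U=\min(F,u)$, so that $dU=\mathbf 1_{\{F\le u\}}\,dF$. For $l<r$ and for $y\in D_Y$, we have

$$\pi(u,F(l),F(r))=\frac{U(r)-U(l)}{F(r)-F(l)},\qquad \pi(u,F(y),F(y))=\mathbf 1_{\{F(y)\le u\}}.$$

Hence $\mathbb E\,\pi(u,F(L),F(R))$ is the left side of (2), which equals $U(b)=u$. ∎
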